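# Distributed Capacitated Vertex Cover with Doubled Capacities in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic distributed algorithm for weighted vertex cover with hard capacities. On feasible instances it finds, in $O(\log n/\epsilon)$ rounds, a $(2+\epsilon)$-approximate cover in which no vertex receives more than twice its capacity. The previous algorithm, due to Grandoni, Könemann, Panconesi and Sozio, exceeds the capacities by a factor of $4+\epsilon$ and takes $O(\log(nW)/\epsilon)$ rounds, where $W$ is the ratio of the extreme weights. Our bound answers their question of whether a strongly polylogarithmic number of rounds is possible. We assume integer weights, distinct identifiers and knowledge of $n$. Messages have $O(\log n+\log \mathtt{wt}_{max})$ bits, as in their algorithm.

The method also brings the violation down to any fixed factor $\beta\in(1,2]$, plus three edges per vertex, with approximation ratio arbitrarily close to $\beta/(\beta-1)$. For fixed parameters both algorithms take $O(\log n)$ rounds, which is optimal.

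**Keywords:** Vertex Cover, Hard Capacities, Distributed Algorithms, Bicriteria Approximation

## 1 Introduction

An instance of the *capacitated vertex cover* problem (capVC) is a simple graph $G=(V,E)$ on $n\ge2$ vertices. Each vertex $v$ has an integer weight $\mathtt{wt}_v\ge0$ and an integer capacity $B_v\ge1$. A solution is a pair $(C,\pi)$, where $C\subseteq V$ and $\pi$ maps each edge to an endpoint that lies in $C$. We call $|\pi^{-1}(v)|$ the *load* of $v$. A solution is feasible if no load exceeds the corresponding capacity, and $\mathtt{opt}$ is the least weight $\mathtt{wt}(C)$ of a feasible solution. We consider only instances that have a feasible solution.

We work in the synchronous message-passing model, with $G$ as the network. Each vertex knows its weight, its capacity, a distinct $O(\log n)$-bit identifier and the number $n$. A common polynomial upper bound may be used in place of $n$. In one round a vertex can send $O(\log n+\log\mathtt{wt}_{max})$ bits to each neighbor, where $\mathtt{wt}_{max}\ge1$ bounds the weights. For polynomially bounded weights this is the CONGEST model.

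Grandoni, Könemann, Panconesi and Sozio [13] showed that fast algorithms for capVC have to exceed the capacities. They gave a sequential algorithm with weight at most $2\,\mathtt{opt}$ and loads at most $2B_v$. Its distributed version has weight at most $(2+\epsilon)\mathtt{opt}$ and loads at most $(4+\epsilon)B_v$, and takes $O(\log(nW)/\epsilon)$ rounds, where $W=\mathtt{wt}_{max}/\mathtt{wt}_{min}$. Thus distributing the algorithm doubles the violation and makes the running time depend on the weights. They left the removal of this dependence as an open problem.

We remove both losses, using two ingredients. The first is a pricing procedure that solves the linear relaxation with error $O(\log n/T)$ in $T$ rounds (for polynomially bounded $T$), provided that its initial prices have the right order of magnitude. The second supplies those prices although nobody knows $\mathtt{opt}$. We test all orders of magnitude at once, and every failed test certifies a lower bound on $\mathtt{opt}$. Near each failure we create a copy of the covering constraints, priced at that order of magnitude. All copies share the same vertex variables, so each vertex is paid for only once. Every ball of logarithmic radius lies inside one copy, and this is enough to assign the edges globally.

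**Related work.** Guha et al. [14] introduced capacitated vertex cover with soft capacities. Chuzhoy and Naor [8] proved that the weighted problem with hard capacities is as hard to approximate as set cover. Sequentially, rounding the linear relaxation at $1/2$ gives ratio 2 with doubled capacities (see [13, 14]), and other thresholds give the ratio $\beta/(\beta-1)$ that appears below. Kao, Tu and Lee [15] obtained a sequential trade-off of this shape when vertex multiplicities may be augmented. Under the Unique Games Conjecture, no polynomial-time algorithm achieves a constant ratio below 2, even without capacities [16].

In the distributed setting, weight-independent $(2+\epsilon)$-approximations are known for uncapacitated vertex cover [3, 17], and Kuhn and Moscibroda [19] treated capacitated dominating set. For capVC we know of no improvement on [13]. Bernstein, Gupta and Wang [5] recently solved mixed packing-covering feasibility problems in $\mathrm{poly}(\log n/\epsilon)$ CONGEST rounds. Their solver does not apply directly here, because a budget on the total weight is a single constraint involving all vertices. For load balancing, they too face guesses that fail only locally, and they also process different scales in parallel. They combine the partial solutions by interpolation and shifting, whereas we use shared variables.

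Several of our tools come from earlier work. Multiplicative updates of edge prices were used for densest subgraph and orientation problems in [2, 23]. The price-weighted quadratic term that gives our procedure its $1/T$ rate is modeled on Sherman's area-convex regularizer [22]; see also [7]. Lemma 7 uses ball growing [1]. The final rounding uses sinkless orientation [12], degree splitting by path contraction [11] and bit-by-bit rounding [10, 23]. See [6] for degree splitting in CONGEST and [21] for the latest bounds with unbounded messages. We prove the versions of these rounding tools that we need, and claim no novelty for them.

**Our contribution.** The following is our main result. Both algorithms below work in the model described above and use polynomial local computation.

**Theorem 1** *For every rational $\epsilon\in(0,1]$ there is a deterministic distributed algorithm that, on any feasible* capVC *instance, finds a solution of weight at most $(2+\epsilon)\mathtt{opt}$ in which each vertex $v$ has load at most $2B_v$. It runs in $O(\log n/\epsilon)$ rounds.*

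The load bound equals that of the sequential algorithm of [13]. The message size equals that of their distributed algorithm, and its $\log\mathtt{wt}_{max}$ term is what lets us carry all weight scales in one message. Unlike that algorithm, ours uses identifiers and the value of $n$.

Smaller violations are possible at a higher cost.

**Theorem 2** *For all rational $\beta\in(1,2]$ and $\epsilon\in(0,1]$ there is a deterministic distributed algorithm that, on any feasible* capVC *instance, finds a solution of weight at most $(1+\epsilon)\frac{\beta}{\beta-1}\mathtt{opt}$ in which each vertex $v$ has load at most $\beta B_v+3$. The number of rounds is*
$$O\!\left(\Big(\frac1{\epsilon(\beta-1)}+\frac1{(\beta-1)^3}\Big)\log n\right).$$

For fixed $\epsilon$ and $\beta$, neither running time can be improved. This follows from the classical high-girth argument of Linial [20], which Barenboim and Elkin [4] applied to forest decompositions. We include the short proof.

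**Theorem 3** *Fix an integer $L\ge1$. Suppose that on every $n$-vertex forest with unit weights and capacities, a distributed algorithm finds, with probability at least $2/3$, a solution with all loads at most $L$. Then it takes $\Omega(\log n)$ rounds, even with unbounded messages.*

**Organization of the paper.** Section 2 presents the pricing procedure. Section 3 uses it first to select the cover and then to assign the edges, proving Theorems 1 and 2. Section 4 proves Theorem 3.

## 2 A fractional primal-dual algorithm

### 2.1 A linear programming formulation

Write $\delta(v)$ for the set of edges at $v$, and $E(S)$ for the set of edges with both ends in $S$. Given costs $c_v\ge0$ and capacities $b_v\ge0$, the usual relaxation of capVC is
$$
\begin{aligned}
\min\quad&\sum_{v\in V}c_vx_v&&&&\text{(LP)}\\
\text{s.t.}\quad&y_{e,u}+y_{e,v}\ge1&&\forall e=(u,v)\in E,\\
&0\le y_{e,v}\le x_v\le1&&\forall v\in V,\ e\in\delta(v),\\
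&\sum_{e\in\delta(v)}y_{e,v}\le b_vx_v&&\forall v\in V.
\end{aligned}
$$

We need a version with several *layers*. These are finitely many, possibly overlapping, edge sets $E_j\subseteq E$. Each layer has its own variables $y^j_{e,v}$ for $v\in e\in E_j$, while the variables $x_v$ are shared. Vertex $v$ keeps its variables in the polytope $Q_v$ given by
$$
0\le x_v\le1,\qquad 0\le y^j_{e,v}\le x_v,\qquad \sum_{e\in E_j\cap\delta(v)}y^j_{e,v}\le b_vx_v\quad\text{for all }j. \tag{1}
$$
The covering constraints are enforced through prices.

A *fractional assignment* of $F\subseteq E$ consists of shares $\sigma_{e,u},\sigma_{e,v}\ge0$ with sum 1 for each $e=(u,v)\in F$. The load $\sigma(v)$ is the sum of the shares of $v$. We say that $F$ *fits into* $U\subseteq V$ if it has a fractional assignment with $\sigma(v)\le b_v$ for $v\in U$ and $\sigma(v)=0$ for $v\notin U$.

### 2.2 The algorithm

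The procedure, called BID, receives the costs, the capacities, the layers, a starting value $s_j>0$ for each layer, and an accuracy $\theta\in(0,1)$. It performs $T$ iterations, where $T$ is the least positive integer with
$$
10\ln(3T^2n^4)+62\le\theta T. \tag{2}
$$
Thus $T\ge62$, $1/T\le\theta$ and $T=O(\theta^{-1}\log(n/\theta))$.

In each layer $j$, every edge $e=(u,v)\in E_j$ has two positive *accounts* $a^j_{e,u}$ and $a^j_{e,v}$. Both start at $s_j$, and both are known to both endpoints. Informally, the edge buys coverage from its endpoints, and $a^j_{e,v}$ is its balance if it could resell a full unit of coverage at the price charged by $v$.

We omit $j$ and $e$ when they are clear. From the current accounts define
$$
h=\frac{a_ua_v}{a_u+a_v},\qquad z_u=\frac h{a_u},\qquad z_v=\frac h{a_v}.
$$
Then $z_u+z_v=1$ and $h\le\min\{a_u,a_v\}$. An iteration has two steps.

**Step 1:** Each vertex $v$ chooses, by a fixed rule, a point of $Q_v$ that maximizes the concave function
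$$
\sum_j\sum_{e\in E_j\cap\delta(v)}\frac{h^j_e}{5}\Big(y^j_{e,v}-\frac12\big(y^j_{e,v}-z^j_{e,v}\big)^2\Big)-c_vx_v. \tag{3}
$$
The *price* $p_v=\frac h5(1+z_v-y_v)$ is the partial derivative of (3) with respect to $y_v=y^j_{e,v}$ at the chosen point.

**Step 2:** Ideally, each account $a_v$ would now change by $p_v-p_uy_u-p_vy_v$. This is a relative change of
$$
r_v=\frac{z_v}{5}\,g_v,\qquad\text{where }\ g_v=(1+z_v-y_v)(1-y_v)-(1+z_u-y_u)y_u. \tag{4}
$$
To keep messages short, the endpoints exchange $y_u$ and $y_v$ rounded down to multiples of $1/T$. Both evaluate (4) at the rounded values, subtract $1/T$, and round down to a multiple $\hat r_v$ of $1/T$. They then multiply $a_v$ by $1+\hat r_v$. The account $a_u$ is updated simultaneously in the same way.

At the end, $\bar x_v$ is the average of the $T$ values of $x_v$. Likewise, $\bar y^j_{e,v}$ is the average of the values of $y^j_{e,v}$, rounded down to a multiple of $1/T$ and sent across $e$. This output satisfies (1).

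BID takes $T+1$ rounds, with $O(\log T)$ bits per layer in each message. Each iteration adds $O(\log T)$ bits to the representation of an account. Step 1 is a convex quadratic program, so for rational data it can be solved exactly in polynomial time [18].

### 2.3 Analysis

We first bound the effect of rounding. The quantity $g_v$ is a difference of two numbers in $[0,2]$, so $|g_v|\le2$ and $|r_v|\le2/5$. On $[0,1]^2$, its partial derivatives with respect to $y_v$ and $y_u$ have absolute values at most 3 and 2. Rounding $y_u$ and $y_v$ therefore changes (4) by at most $1/T$, and
$$
-\tfrac12\le r_v-\tfrac3T\le\hat r_v\le r_v. \tag{5}
$$
In particular, accounts stay positive. Also, one iteration increases an account by at most $2h/5\le\min\{a_u,a_v\}$.

The first lemma says that the accounts of a poorly covered edge grow. It has no second-order error term, which is the reason for the $1/T$ rate.

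**Lemma 1** *In each iteration, $\ln(a_ua_v)$ increases by at least $\frac15(1-y_u-y_v)-\frac{12}T$.*

**Proof:** Let $q_u=z_u-y_u$, $q_v=z_v-y_v$ and $D=q_u^2+q_v^2$. Then $q_u+q_v=1-y_u-y_v$. Since $1/a_u+1/a_v=1/h$,
$$
r_u+r_v=\frac{p_uz_u+p_vz_v-p_uy_u-p_vy_v}{h}=\frac{(1+q_u)q_u+(1+q_v)q_v}{5}=\frac{1-y_u-y_v+D}{5}.
$$
Expanding (4) gives $g_v=(2-y_v)q_v+(1-y_u)q_u$. By Cauchy–Schwarz, $g_v^2\le5D$, and symmetrically $g_u^2\le5D$. Hence
$$
r_u^2+r_v^2\le(z_u^2+z_v^2)\frac D5\le\frac D5.
$$
As $\ln(1+r)\ge r-r^2$ for $r\ge-1/2$, we obtain
$$
\ln(1+r_u)+\ln(1+r_v)\ge\tfrac15(1-y_u-y_v).
$$
By (5), replacing $r$ with $\hat r$ lowers each of the two logarithms by at most $6/T$. ■

Next we bound the accounts from above. For a fractional assignment $\sigma$ of $E_j$, consider the potential
$$
\Phi_j=\sum_{e\in E_j}\sum_{v\in e}\sigma_{e,v}\,a^j_{e,v}.
$$
It starts at $s_j|E_j|$ and is never negative. Since $\hat r\le r$ and the shares of each edge sum to 1, its increase in one iteration satisfies
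$$
\Delta\Phi_j\le\sum_{v\in V}\ \sum_{e\in E_j\cap\delta(v)}p^j_{e,v}\big(\sigma_{e,v}-y^j_{e,v}\big). \tag{6}
$$
The first-order optimality condition for Step 1 states that every point $(x'_v,y')\in Q_v$ satisfies
$$
\sum_j\sum_{e\in E_j\cap\delta(v)}p^j_{e,v}\big({y'}^j_{e,v}-y^j_{e,v}\big)\le c_v(x'_v-x_v). \tag{7}
$$
We apply (7) to all layers together to bound the cost, and to one layer at a time to prove coverage.

**Lemma 2** *If $E$ fits into $U$, then $\sum_vc_v\bar x_v\le c(U)+\frac1T\sum_js_j|E_j|$.*

**Proof:** Let $\sigma$ witness that $E$ fits into $U$, and use its restriction to $E_j$ in $\Phi_j$. In (7), take $x'$ to be the indicator vector of $U$ and let $y'$ equal $\sigma$ in every layer. With (6), this gives
$$
\sum_j\Delta\Phi_j\le c(U)-\sum_vc_vx_v.
$$
Sum over the $T$ iterations and use that the final potentials are nonnegative. ■

**Lemma 3** *Suppose that a layer $E_j$ fits into a set $U$ with $c(U)\le n^4s_j$. Then $\bar y^j_{e,u}+\bar y^j_{e,v}\ge1-\theta$ for every $e=(u,v)\in E_j$, whatever the other layers are.*

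**Proof:** Let $\sigma$ be the witnessing assignment. In (7), let $y'$ equal $\sigma$ in layer $j$ and equal the current $y$ in all other layers. Take $x'_v=1$ for $v\in U$ and $x'_v=x_v$ otherwise. These points satisfy (1), so (6) yields $\Delta\Phi_j\le c(U)$. Consequently, at all times,
$$
\Phi_j\le n^2s_j+Tn^4s_j\le2Tn^4s_j.
$$
For every edge of the layer we have $\min\{a_u,a_v\}\le\Phi_j$. Each account therefore grows by at most $2Tn^4s_j$ per iteration and ends at no more than $3T^2n^4s_j$.

Let $Y$ be the average of $y_u+y_v$ over the iterations. Summing Lemma 1 gives
$$
\tfrac T5(1-Y)-12\le2\ln(3T^2n^4).
$$
Rounding the output loses at most $2/T$, so the claim follows from (2). ■

## 3 A distributed algorithm

We prove Theorems 1 and 2 together. Theorem 1 uses $\beta=2$ and differs only in the last rounding step. Set
$$
\mu=\beta-1,\qquad \theta=\frac{\epsilon\mu}{30},\qquad \rho=\Big\lceil\frac{2\ln n}{\theta}\Big\rceil .
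$$
All calls to BID use accuracy $\theta$.

If $\theta<n^{-2}$, there is time to collect each component at a leader, since this takes $O(n^2)=O(1/\theta)$ rounds. (Capacities can be capped at $n$.) The leader solves (LP) with $c=\mathtt{wt}$ and $b=B$, and selects the vertices with $x_v\ge\mu/\beta$. Their weight is at most $(\beta/\mu)\mathtt{opt}$. An edge with an unselected endpoint has $y$-value greater than $1/\beta\ge\mu/\beta$ at its other endpoint, which is therefore selected. So the edges can be fractionally assigned to selected vertices with loads at most $\beta B_v$. By integrality of flows, there is an assignment with loads at most $\lceil\beta B_v\rceil$. This proves both theorems in this case.

From now on $\theta\ge n^{-2}$. Hence $T=O(\log n/\theta)$ and $\log T=O(\log n)$.

As in [13], the algorithm has a vertex-selection phase and an edge-assignment phase. Here the second phase uses only the capacity that the first leaves over.

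### 3.1 Vertex-selection phase

For $j\ge0$ let $V_j=\{v:\mathtt{wt}_v<n^j\}$, so that $V_0$ consists of the vertices of weight zero. Let $K$ be the least integer with $n^K>\mathtt{wt}_{max}$. In this subsection, except within the tests, we use the capacities $b_v=B_v/(1-\theta)$.

**Step 1: testing the scales.** For all $j\ge0$ in parallel, run *test $j$*. This is BID with the single layer $E$, starting value 1, zero costs, capacity $B_v$ for $v\in V_j$, and capacity 0 elsewhere. Let $P_j$ be the set of edges whose two output values sum to at least $1-\theta$.

**Lemma 4** *The set $P_j$ fits into $V_j$. If $P_j\ne E$, then $j<K$ and $\mathtt{opt}\ge n^j$.*

**Proof:** For the first claim, divide the two output values of each edge in $P_j$ by their sum. For the second, note that if an optimal cover is contained in $V_j$, then Lemma 3 gives $P_j=E$. Otherwise that cover contains a vertex of weight at least $n^j$. ■

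**Step 2: forming the layers.** For $j\ge1$, a vertex is *$j$-marked* if it is within distance $2\rho$ of an endpoint of an edge in $E\setminus P_{j-1}$. The marks are found by flooding for $2\rho$ rounds. Define
$$
E_j=\{e\in P_j:\ e\text{ has a $j$-marked endpoint}\},\qquad s_j=n^{j-3}.
$$
By Lemma 4, $E_j$ is empty for $j>K$.

**Step 3: solving the layers together.** Run BID once on the layers $E_j$, $j\ge1$, with starting values $s_j$, costs $\mathtt{wt}_v$ and capacities $b_v$. Let $(\bar x,\bar y)$ be the output. Then raise $\bar x_v$ to 1 for all $v\in V_0$, and add a layer $E_0=P_0$ whose values $\bar y^0$ are those returned by test 0. The constraints (1) hold for all layers, including $E_0$.

**Lemma 5** *The following hold.*

*(a) $\sum_v\mathtt{wt}_v\bar x_v\le(1+\theta)\mathtt{opt}$.*

*(b) For all $j\ge0$ and $e=(u,v)\in E_j$, we have $\bar y^j_{e,u}+\bar y^j_{e,v}\ge1-\theta$.*

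*(c) For every vertex $u$, some single layer contains all edges that have an endpoint within distance $\rho$ of $u$.*

**Proof:** (a) If $j\ge1$ and $E_j\ne\emptyset$, then $P_{j-1}\ne E$, so $n^{j-1}\le\mathtt{opt}$. As $|E|\le n^2/2$ and $n\ge2$,
$$
\sum_{j\ge1}s_j|E_j|\le\frac12\sum_{j\ge1:\ n^{j-1}\le\mathtt{opt}}n^{j-1}\le\mathtt{opt}.
$$
Apply Lemma 2 with an optimal cover as $U$, and use $1/T\le\theta$. Raising $\bar x$ on $V_0$ costs nothing.

(b) For $j=0$ this is the definition of $P_0$. For $j\ge1$, the layer $E_j\subseteq P_j$ fits into $V_j$, and $\mathtt{wt}(V_j)\le n^{j+1}=n^4s_j$. So Lemma 3 applies.

(c) Let $F$ be the set of edges in question. Let $j$ be the least index with $F\subseteq P_j$, which exists because $P_K=E$. If $j=0$ we are done. Otherwise some edge of $F$ lies outside $P_{j-1}$. Every vertex within distance $\rho$ of $u$ is then $j$-marked, and so $F\subseteq E_j$. ■

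**Step 4: choosing the cover.** Define
$$
\lambda=\frac1{\beta(1-\theta)},\qquad\tau=1-\theta-\lambda,\qquad C=\{v:\bar x_v\ge\tau\}.
$$

**Lemma 6** *The set $C$ is a vertex cover of weight at most $(1+\epsilon/2)\frac\beta\mu\,\mathtt{opt}$. Moreover, if $e=(u,v)\in E_j$ and $u\notin C$, then $\bar y^j_{e,v}>\lambda$.*

**Proof:** If $u\notin C$, then $\bar y^j_{e,u}\le\bar x_u<\tau$, and Lemma 5(b) gives $\bar y^j_{e,v}>\lambda$. Since $\lambda\ge1/2\ge\tau$, it follows that $v\in C$. Every edge lies in some layer by Lemma 5(c), so $C$ is a vertex cover.

Next, $\lambda\le1/\beta+2\theta$, so
$$
\tau\ge\frac\mu\beta-3\theta\ge\frac\mu\beta\Big(1-\frac\epsilon5\Big).
$$
By Lemma 5(a), $\mathtt{wt}(C)\le(1+\theta)\mathtt{opt}/\tau$. Finally, $1+\theta\le1+\epsilon/30\le(1+\epsilon/2)(1-\epsilon/5)$. ■

This establishes the weight bounds in both theorems.

The phase takes $O(T+\rho)=O(\log n/\theta)$ rounds. To bound the message size, observe that all tests with $j\ge K$ are identical. Every message, viewed as a sequence indexed by $j$, is therefore constant from index $K+1$ on. A vertex stores and sends such a sequence only up to the point where it becomes constant, so it need not know $K$. Each entry has $O(\log n)$ bits, which gives $O(K\log n)=O(\log n+\log\mathtt{wt}_{max})$ bits per message.

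### 3.2 Edge-assignment phase

Each edge with exactly one endpoint in $C$ is assigned to that endpoint. For $v\in C$, let $o_v$ be the number of edges it receives in this way, and let
$$
R_v=\beta B_v-o_v
$$
be its residual capacity. It remains to assign $E(C)$. We first show that the residual capacities suffice with room to spare.

**Lemma 7** *We have $R_v\ge0$ for all $v\in C$. Moreover, every $S\subseteq C$ satisfies*
$$
|E(S)|\le\frac{1}{\beta(1-\theta)^3}\sum_{v\in S}R_v .
$$

**Proof:** Suppose that $v\in C$ and $\delta(v)\subseteq E_j$. Since $b_v=\lambda\beta B_v$, constraint (1) and Lemma 6 give
$$
\sum_{e\in\delta(v)\cap E(C)}\bar y^j_{e,v}\le b_v-\lambda o_v=\lambda R_v. \tag{8}
$$
Such a $j$ exists by Lemma 5(c), so $R_v\ge0$.

Now let $S'\subseteq C$ lie within distance $\rho$ of one vertex. By Lemma 5(c), we can use the same $j$ in (8) for all $v\in S'$. Summing and applying Lemma 5(b), we get
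$$
(1-\theta)|E(S')|\le\lambda\sum_{v\in S'}R_v. \tag{9}
$$

For general $S$ we use induction on $|S|$, the empty case being trivial. Choose $u\in S$. Let $S_i$ be the ball of radius $i$ around $u$ in $G[S]$, and let $m_i=|E(S_i)|$. There is an $i\in\{0,\dots,\rho\}$ with $m_i\ge(1-\theta)m_{i+1}$. Otherwise we would have $m_1\ge1$ and
$$
m_{\rho+1}>(1-\theta)^{-\rho}\ge e^{\theta\rho}\ge n^2,
$$
which is impossible. Each edge of $E(S)$ belongs to $E(S_{i+1})$ or to $E(S\setminus S_i)$. Therefore
$$
|E(S)|\le\frac{m_i}{1-\theta}+|E(S\setminus S_i)|.
$$
Bound the first term by (9) and the second by induction. ■

By the max-flow min-cut theorem, Lemma 7 implies that $E(C)$ has a fractional assignment with loads at most $R_v/(\beta(1-\theta)^3)$. We run BID on $G[C]$ with these capacities, zero costs, the single layer $E(C)$ and starting value 1. By Lemma 3, the two output values of each edge sum to at least $1-\theta$. Dividing them by their sum gives a fractional assignment $\sigma$ of $E(C)$, and both endpoints of an edge know its shares. Since $\beta(1-\theta)^4\ge1+\mu-8\theta\ge1+2\mu/3$, we have
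$$
\sigma(v)\le\frac{R_v}{1+2\mu/3}\qquad\text{for all }v\in C. \tag{10}
$$
This takes $O(\log n/\theta)$ rounds. To round $\sigma$ we use the following form of sinkless orientation.

**Lemma 8** *Consider a loopless multigraph on at most $n$ vertices with at most $n^2/2$ edges. In $O(\log n)$ deterministic rounds with $O(\log n)$-bit messages, every vertex of degree $d$ can claim $\lfloor d/3\rfloor$ incident edges so that no edge is claimed twice.*

**Proof:** Split each vertex into $\lfloor d/3\rfloor$ nodes of degree 3 and at most one node of degree 1 or 2. This creates at most $n^2$ nodes, which can be given distinct $O(\log n)$-bit identifiers. It suffices that every node of degree 3 claims one edge. Any claims by other nodes are dropped at the end.

Let $k=\lceil2\log_2n\rceil$, and flood minimum identifiers for $2k$ rounds. Node $v$ learns the least identifier $\ell(v)$ within distance $2k$, and records the round $t(v)$ in which it first held this value. If $\ell(v)$ is its own identifier, call $v$ a *root*. Otherwise $v$ claims an edge over which $\ell(v)$ arrived in round $t(v)$. The other endpoint of this edge has a lexicographically smaller pair $(\ell,t)$, so these claims are distinct.

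Roots are more than $2k$ apart, so their balls of radius $k$ are disjoint. Build a breadth-first tree in each ball. The ball contains a node $w$ that either has degree less than 3 or is incident to a non-tree edge inside the ball. Otherwise the ball would have $1+3(2^k-1)>n^2$ nodes.

Select such a $w$ by convergecast and re-root the tree at $w$. All other nodes of the ball replace their claims by their parent edges, and $w$ claims its non-tree edge if it has one. The new claims are distinct. They have both ends in the ball, so they do not conflict with claims made outside it. ■

**Proof of Theorem 1:** Let $\beta=2$. Then $R_v$ is an integer, and (10) reads $\sigma(v)\le3R_v/5$.

If an endpoint of an edge has a share greater than $3/5$, assign the edge to that endpoint. Say that $v$ receives $k_v$ edges in this way. The remaining edges have both shares in $[2/5,3/5]$, and we let $d_v$ be the number of them at $v$. Apply Lemma 8 to these edges. Assign each claimed edge to the endpoint that did not claim it, and assign unclaimed edges arbitrarily.

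Since $\sigma(v)\ge\frac35k_v+\frac25d_v$, the number of edges of $E(C)$ that $v$ receives is at most
$$
k_v+d_v-\Big\lfloor\frac{d_v}3\Big\rfloor=\Big\lceil k_v+\frac{2d_v}3\Big\rceil\le\Big\lceil\frac53\sigma(v)\Big\rceil\le R_v.
$$
Its total load is thus at most $o_v+R_v=2B_v$. Lemma 6 bounds the weight by $(2+\epsilon)\mathtt{opt}$, and the algorithm takes $O(\log n/\epsilon)$ rounds in all. ■

For smaller $\beta$ we need a more balanced orientation, which we obtain by the path contraction method of [11].

**Lemma 9** *Let $\gamma\in(0,1]$. Any subgraph of $G$ can be oriented in $O(\gamma^{-2}\log n)$ deterministic rounds, with $O(\log n)$-bit messages, so that in-degree minus out-degree is at most $\gamma d+3$ at every vertex of degree $d$.*

**Proof:** We maintain a multigraph whose edges stand for edge-disjoint trails of the subgraph. Initially each trail is a single edge. In one step we apply Lemma 8, and each vertex concatenates the trails it has claimed in pairs. Any closed trail that arises is oriented cyclically and removed.

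Each trail is claimed at most once, so a step at most doubles the maximum length. A vertex of current degree $d'$ is left with degree
$$
d''\le d'-2\lfloor d'/6\rfloor,\qquad\text{and hence}\qquad d''-5\le\tfrac23(d'-5).
$$
After $\lceil\log_{3/2}(1/\gamma)\rceil$ steps, a vertex of original degree $d$ has degree $d'\le\gamma d+5$, and trails have length $O(\gamma^{-2})$.

Apply Lemma 8 once more. Orient each trail consistently, away from its claimant if it has one. A trail passing through a vertex adds equally to its in-degree and out-degree. The difference at the vertex is therefore at most
$$
d'-2\lfloor d'/3\rfloor\le(d'+4)/3\le\gamma d+3.
$$
Because the trails are edge-disjoint, a round of the multigraph can be simulated in a number of rounds equal to the current bound on their length. These bounds form a geometric series with sum $O(\gamma^{-2})$. ■

**Proof of Theorem 2:** Choose $\xi=2^{-k}$ with $\mu/20<\xi\le\mu/10$, and set $\gamma=\xi/(2k)$. On each edge of $E(C)$, round the smaller share down and the larger share up to a multiple of $\xi$. The larger share is at least $1/2$, so loads grow by a factor of at most $1+2\xi$.

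Now perform a stage for each $i=k,k-1,\dots,1$. At its start all shares are multiples of $2^{-i}$. Apply Lemma 9 to the edges whose shares are odd multiples of $2^{-i}$. On each of them, move $2^{-i}$ from the share of the tail to the share of the head. Afterwards all shares are multiples of $2^{-(i-1)}$. A vertex with current load $f$ is incident to at most $2^if$ of these edges, so its new load is at most $(1+\gamma)f+3\cdot2^{-i}$.

After the last stage the assignment is integral. Since $(1+\gamma)^k\le e^{\xi/2}\le1+\xi$, the number of edges of $E(C)$ assigned to $v$ is at most
$$
(1+\xi)\big((1+2\xi)\sigma(v)+3(1-\xi)\big)\le(1+4\xi)\sigma(v)+3\le R_v+3,
$$
where the last inequality uses (10). The total load of $v$ is thus at most $\beta B_v+3$.

Lemma 6 gives the weight bound. The rounding takes $O(k\gamma^{-2}\log n)=O(\mu^{-3}\log n)$ rounds, and everything before it takes $O(\log n/(\epsilon\mu))$ rounds. ■

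## 4 A Lower Bound

A forest with unit capacities is always feasible: root each tree and assign every edge to its lower endpoint. The lower bound holds because a fast algorithm cannot tell a forest from a dense graph of high girth.

**Proof of Theorem 3:** Suppose that the algorithm takes $t$ rounds, after which each vertex outputs the set of edges assigned to it. We may assume that no vertex ever outputs more than $L$ edges. Indeed, replacing any larger output by the empty set does not affect successful executions.

For all large $n$ there is an $n$-vertex graph $H$ with at least $2Ln$ edges and girth $g=\Omega(\log n)$ [9]. Assume that $2t+3<g$, and run the algorithm on $H$ with unit weights and capacities and fixed identifiers.

Fix an edge $e=(u,v)$. Delete all edges that have no endpoint within distance $t$ of $\{u,v\}$. What remains is a forest, since otherwise breadth-first search from $e$ would reveal a cycle of length at most $2t+3$. The outputs of $u$ and $v$ have the same joint distribution in this forest as in $H$. Hence, also in $H$, one of them outputs $e$ with probability at least $2/3$.

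The expected total size of the outputs in $H$ is therefore at least $\frac23\cdot2Ln>Ln$. This contradicts the bound of $L$ edges per vertex, so $t\ge(g-3)/2=\Omega(\log n)$. ■

With unit capacities, the algorithms of Theorems 1 and 2 produce loads at most 5. Taking $L=5$ shows that, for fixed $\epsilon$ and $\beta$, the round complexity of both problems is $\Theta(\log n)$. We do not know whether the factor $1/\epsilon$ in Theorem 1 is necessary, or whether the load in Theorem 2 can be lowered to $\lceil\beta B_v\rceil$ for every $\beta$ within the same time and message size.
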